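\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\fat}{\operatorname{fat}}
\newcommand{\VB}{\mathrm{VB}_*}
\newcommand{\VBG}{\mathrm{VBG}_*}
\newcommand{\wa}[1]{\Vert #1\Vert_{\mathrm{W}}}
\newcommand{\sa}[1]{\Vert #1\Vert_{\mathrm{S}}}
\newcommand{\Fw}{F_{\mathrm{W}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}

\title{Residual variation characterizes weak average Lipschitz\\ up to a change of variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elperin and Kontorovich showed that bounded variation lies strictly between the strong and weak average-Lipschitz classes on $[0,1]$. Variation does not depend on how the interval is parametrized, but average smoothness does. We characterize the functions that are weakly average Lipschitz in some parametrization, and we bound the least attainable seminorm from both sides with optimal constants. For every differentiable function the infimum equals the oscillation, even when the variation is infinite. Some continuous functions admit no such parametrization, but every continuous function is a sum of two that do. We also compute the fat-shattering dimension of the weak class at every scale.
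\end{abstract}

\section{Introduction}

A \emph{change of variable} is an increasing homeomorphism $\phi$ of $[0,1]$. Replacing $f:[0,1]\to\R$ by $f\circ\phi$ may alter its Lipschitz constant, but preserves its \emph{variation} and its \emph{oscillation},
\[
V(f)=\sup_{0\le x_0<\dots<x_n\le1}\sum_{i=1}^n|f(x_i)-f(x_{i-1})|,
\qquad
\osc(f)=\sup_{x,y}|f(x)-f(y)|.
\]
For continuous $f$, parametrization by arc length shows that the infimum of the Lipschitz constants of the functions $f\circ\phi$ is $V(f)$.

Ashlagi, Gottlieb and Kontorovich \cite{AGK} proposed replacing the Lipschitz constant by an average of the \emph{local slope}
\[
\Lambda_f(x)=\sup_{y\ne x}\frac{|f(x)-f(y)|}{|x-y|};
\]
the resulting learning theory was developed further in \cite{HKK,KHK}. With $m$ denoting Lebesgue measure on $[0,1]$, their \emph{strong} and \emph{weak} averages are
\[
\sa f=\int_0^1\Lambda_f\,dm,
\qquad
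\wa f=\sup_{t>0}t\,m\{\Lambda_f\ge t\}=\sup_{t>0}t\,m\{\Lambda_f>t\}.
\]
Elperin and Kontorovich \cite{EK} proved that
\begin{equation}\label{eq:EK}
\tfrac12\wa f\le V(f)\le\sa f,
\end{equation}
and that the three corresponding function classes are distinct.

Only the middle term of \eqref{eq:EK} is invariant under changes of variable. We ask how small the other two can be made. For the strong average, the answer is the same as for the Lipschitz constant. A discontinuity at $z$ makes $\Lambda_f(x)$ at least of order $1/|x-z|$, and for continuous $f$ the infimum is $V(f)$ by \eqref{eq:EK}. For the weak average the question appears to be new, and the answer is quite different.

To state it, we recall two classical notions. Write $\omega_f(A)=\sup_{x,y\in A}|f(x)-f(y)|$. The function $f$ is $\VB$ on a set $E$ if the sums $\sum_i\omega_f([a_i,b_i])$ are bounded over all finite families of non-overlapping segments with endpoints in $E$. It is $\VBG$ on $E$ if $E$ is a countable union of sets on which it is $\VB$ \cite[Chapter VII]{Saks}; we omit $E$ when $E=[0,1]$. Next, put
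\[
H_f^\delta(A)=\inf\sum_i\omega_f(I_i),
\qquad
H_f(A)=\sup_{\delta>0}H_f^\delta(A),
\]
where the infimum is over countable covers of $A$ by relatively open subintervals of $[0,1]$ of length at most $\delta$. This is Carath\'eodory's construction, so $H_f$ is an outer measure for which Borel sets are measurable; see \cite{Thomson} for measures of this kind. The mass $H_f(\{x\})$ is the oscillation of $f$ at $x$, and it vanishes exactly at points of continuity.

Call $N\subseteq[0,1]$ \emph{exceptional} if it contains all the discontinuities of $f$ and $f$ is $\VBG$ on $[0,1]\setminus N$. We define the \emph{residual variation} of $f$ by
\[
R(f)=\inf_{N\text{ exceptional}}H_f\big(N\cap(0,1)\big)+\tfrac12H_f(\{0,1\}).
\]
The endpoints get half weight because they affect the local slope on one side only. If $V(f)<\infty$, then $R(f)$ just adds up the oscillations at the discontinuities, with these weights. Since $\phi$ and $\phi^{-1}$ are uniformly continuous, $R(f\circ\phi)=R(f)$. Our main result is the following.

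\begin{theorem}\label{thm:main}
Let $f:[0,1]\to\R$ be arbitrary. Then $\wa{f\circ\phi}<\infty$ for some change of variable $\phi$ if and only if $R(f)<\infty$, and for every change of variable if and only if $V(f)<\infty$.
\end{theorem}

The second assertion is an easy converse to \eqref{eq:EK}. The first comes from a quantitative statement.

\begin{theorem}\label{thm:quant}
Every $f:[0,1]\to\R$ satisfies
\[
\max\{\osc(f),R(f)\}\ \le\ \inf_\phi\wa{f\circ\phi}\ \le\ \osc(f)+2R(f).
\]
None of the four coefficients can be improved.
\end{theorem}

In particular,
\[
\inf_\phi\wa{f\circ\phi}=\osc(f)\qquad\text{for every continuous $\VBG$ function $f$.}
\]
This covers all continuous functions of bounded variation and all everywhere differentiable functions. For these, the infimum depends only on the length of the range, however often that range is traversed.

The closest earlier result that we know is due to Choquet \cite{Choquet} and Zahorski \cite{Zahorski}, and was reproved by Fleissner and Foran \cite{FF}: a continuous function can be made everywhere differentiable by a change of variable if and only if it is $\VBG$. Higher-order versions appear in \cite{Duda,LP}. At the other extreme, by the Bohr--P\'al theorem, every real continuous function on the circle can be given a uniformly convergent Fourier series in this way (see \cite{Lebedev}). Weak average smoothness falls strictly between these two situations.

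\begin{theorem}\label{thm:sep}
\leavevmode
\begin{enumerate}
\item There is a continuous $f$ with $\wa f<\infty$ that is not $\VBG$.
\item If $R(f)<\infty$, then $f^{-1}(y)$ is countable for almost every $y$.
\item Let $\theta:(0,1]\to(0,\infty)$ be nondecreasing, with $\theta(h)/h\to\infty$ as $h\to0$. There is an $f$ with $R(f)=\infty$ and $|f(x)-f(y)|\le\theta(|x-y|)$ for all $x\ne y$.
\end{enumerate}
\end{theorem}

So no modulus of continuity weaker than Lipschitz guarantees a good change of variable. Two changes of variable, however, always suffice.

\begin{theorem}\label{thm:sum}
For every continuous $f:[0,1]\to\R$ and $\eps>0$, there are continuous $g_1,g_2$ and changes of variable $\psi_1,\psi_2$ such that
\[
f=g_1\circ\psi_1+g_2\circ\psi_2,
\qquad
\wa{g_1}\le\osc(f)+\eps,
\qquad
\wa{g_2}\le\eps.
\]
\end{theorem}

With the strong average in place of the weak one, any finite sum of this form would have bounded variation. Theorem~\ref{thm:sum} may be compared with Bary's theorem that every continuous function is a sum of three superpositions of absolutely continuous functions \cite{Bary}.

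Our last result concerns the fat-shattering dimension. As in \cite{EK}, a class $F$ is said to $\gamma$-shatter the points $x_1,\dots,x_n$ if
\[
\sup_{r\in\R^n}\ \min_{y\in\{-1,1\}^n}\ \sup_{f\in F}\ \min_{i}\ y_i(f(x_i)-r_i)\ge\gamma,
\]
and $\fat_\gamma(F)$ is the supremum of the sizes of $\gamma$-shattered sets. For $\Fw=\{f:\wa f\le L\}$, it is shown in \cite{EK} that this dimension is infinite when $\gamma\le L/6$. Theorem~\ref{thm:quant} suggests that oscillation is the only obstruction, and this is indeed the case.

\begin{theorem}\label{thm:fat}
For $L,\gamma>0$, the dimension $\fat_\gamma(\Fw)$ equals $\infty$ if $\gamma<L/2$, equals $2$ if $\gamma=L/2$, and equals $1$ if $\gamma>L/2$.
\end{theorem}

\paragraph{Notation.}
Topological terms are relative to $[0,1]$, so $[0,b)$ is an open interval. A segment is a closed interval. We drop the subscript from $\omega_f$ and $H_f$ when $f$ is clear. The \emph{cost} of an open set $U$ is $c(U)=\sum_J\omega(J)$, where $J$ runs over the components of $U$.

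\section{Proofs}

We will use the following consequence of the triangle inequality, noted in \cite{EK}:
\begin{equation}\label{eq:chord}
\Lambda_f(x)\ge\frac{|f(b)-f(a)|}{b-a}\qquad(a<b,\ x\in[a,b]).
\end{equation}
It implies $\osc(f)\le\wa f$. We also need F.~Riesz's one-sided maximal inequality, which comes from the rising sun lemma \cite{Riesz}: for a finite Borel measure $\sigma$ on $\R$ and $s>0$,
\begin{equation}\label{eq:riesz}
m\{u:\ \sigma([u,v])>s(v-u)\text{ for some }v>u\}\le\sigma(\R)/s.
\end{equation}

Our first three lemmas are elementary facts about oscillation.

\begin{lemma}\label{lem:chain}
If an interval $I$ is covered by open intervals $I_i$, then $\omega(I)\le\sum_i\omega(I_i)$. Consequently $c$ is countably subadditive, and for $U$ open and $x<y$,
\[
|f(x)-f(y)|\le H([x,y]\setminus U)+\sum_J\omega(J),
\]
where $J$ runs over the components of $U$ that meet $[x,y]$.
\end{lemma}

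\begin{proof}
By connectedness, any two points of $I$ are joined by a finite chain of distinct $I_i$, each meeting the next. The triangle inequality gives the first claim, and applying it to each component of a union gives subadditivity. For the last claim, cover $[x,y]$ by the indicated components together with an arbitrary cover of $[x,y]\setminus U$.
\end{proof}

\begin{lemma}\label{lem:closure}
Let $f$ be bounded and $\VB$ on $E$, and let $Q\subseteq\overline E$ be a compact set of continuity points of $f$. Then $c([0,1]\setminus Q)<\infty$ and $H(Q)<\infty$.
\end{lemma}

\begin{proof}
For $x\in\R$, let $T(x)$ be the supremum of $\sum_i\omega([a_i,b_i])$ over non-overlapping segments with endpoints in $E\cap(-\infty,x]$. Then $T$ is nondecreasing, with values in some $[0,B]$, and $\omega([a,b])\le T(b)-T(a)$ for $a<b$ in $E$. Passing to limits gives $\omega((a,b))\le T(b+)-T(a-)$ for $a<b$ in $\overline E$. Hence disjoint intervals $(a_i,b_i)$ with endpoints in $Q$ have total oscillation at most $2B$. This accounts for all but at most two components of $[0,1]\setminus Q$.

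Now cut $[0,1]$ into finitely many segments of length at most $\delta$, and let $[a_i,b_i]$ be the convex hulls of their nonempty intersections with $Q$. Cover $Q$ by the intervals $(a_i,b_i)$ and by small neighborhoods of the continuity points $a_i,b_i$. This gives $H^\delta(Q)\le2B$.
\end{proof}

\begin{lemma}\label{lem:cantor}
If the continuity points of $f$ are dense, then every open interval contains a Cantor set of continuity points on which $f$ is $\VB$.
\end{lemma}

\begin{proof}
Inside the interval, choose nondegenerate segments $I_s$, indexed by finite binary words, such that $I_{s0},I_{s1}$ are disjoint subsets of the interior of $I_s$ and $m(I_s),\omega(I_s)\le4^{-|s|}$. The resulting Cantor set consists of continuity points. Assign to each segment with endpoints in this set the smallest $I_s$ containing it. The segment contains the gap between $I_{s0}$ and $I_{s1}$, so non-overlapping segments receive different words. Their total oscillation is therefore at most $\sum_n2^n4^{-n}$.
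\end{proof}

Call a set $A$ \emph{thin} if for every $\eps>0$ there is an open $O$ with $c(O)+m(O)<\eps$ and $H(A\setminus O)<\infty$. Subsets and finite unions of thin sets are thin. The next proof uses the category argument familiar from the theory of the Denjoy integral.

\begin{lemma}\label{lem:thin}
Let $f$ be bounded, and let $C$ be a compact set of continuity points on which $f$ is $\VBG$. Then $C$ is thin.
\end{lemma}

\begin{proof}
Let $P$ consist of the points of $C$ that have no neighborhood $I$ with $C\cap I$ thin. Then $P$ is closed, and every compact subset of $C\setminus P$ is thin. It suffices to show that $P$ is empty.

Suppose not. By Baire's theorem, there is an open interval $I$ meeting $P$ such that $Q=P\cap\overline I$ lies in the closure of a set on which $f$ is $\VB$. Lemma~\ref{lem:closure} applies to $Q$. Given $\eps>0$, we can therefore select finitely many components $J_1,\dots,J_p$ of $[0,1]\setminus Q$ so that the union $O_1$ of the others has $c(O_1)+m(O_1)<\eps/3$. The boundary points of $J_1,\dots,J_p$ belong to $Q$ and so are continuity points. Enclose them in an open $O_2$ with $c(O_2)+m(O_2)<\eps/3$. The set
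\[
C'=\big(C\cap\overline I\cap(J_1\cup\dots\cup J_p)\big)\setminus O_2
\]
is compact and misses $P$. Hence $H(C'\setminus O_3)<\infty$ for some open $O_3$ with $c(O_3)+m(O_3)<\eps/3$. Now
\[
(C\cap I)\setminus(O_1\cup O_2\cup O_3)\subseteq Q\cup(C'\setminus O_3),
\]
and the right side has finite $H$-measure. So $C\cap I$ is thin, although $I$ meets $P$. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:quant}}

\subsubsection{Proof of the lower bound}\label{sec:lower}

By invariance and \eqref{eq:chord}, it suffices to show that $R(f)\le w$ whenever $w=\wa f$ is finite.

The set $\{\Lambda_f\le t\}$ is closed. Indeed, if $x_n\to x$ and $\Lambda_f(x_n)\le t$, then $|f(x_n)-f(x)|\le t|x_n-x|\to0$, and we may pass to the limit in $|f(x_n)-f(y)|\le t|x_n-y|$. This set consists of continuity points, and $\omega([a,b])\le2t(b-a)$ whenever $a$ or $b$ belongs to it. Hence $f$ is $\VB$ on it, and $N=\{\Lambda_f=\infty\}$ is exceptional.

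Fix $0<\delta<r<1/2$ and $t>w/\delta$. Every component $J$ of $\{\Lambda_f>t\}$ has length less than $\delta$. If $J$ contains $0$ or $1$, then $\frac12\omega(J)\le t\,m(J)$ by the previous paragraph. Otherwise $J=(a,b)$ with $\Lambda_f(a),\Lambda_f(b)\le t$. For $x,y\in J$, the quantity $|f(x)-f(y)|$ is then bounded both by $t(x+y-2a)$ and by $t(2b-x-y)$. Averaging gives $\omega(J)\le t\,m(J)$.

The components of the second kind cover $N\cap[r,1-r]$, and a discontinuity at $0$ or $1$ lies in a component of the first kind. Therefore
\[
H^\delta(N\cap[r,1-r])+\tfrac12H(\{0,1\})\le t\,m\{\Lambda_f>t\}\le w.
\]
Let $\delta\to0$ and then $r\to0$. \qed

\subsubsection{Proof of the upper bound}

We will shrink $[0,1]$ toward an exceptional set through open sets of controlled cost, uncovering only a little variation at each step. In the new parametrization, the part uncovered at step $n$ is compressed by a factor $2^{-n}$.

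Assume $R(f)<\infty$. Fix an exceptional $N$ with $H(N)<\infty$, and put
\[
\rho=H(N\cap(0,1))+\tfrac12H(\{0,1\})=H(N)-\tfrac12H(\{0,1\}).
\]
We must show that $\inf_\phi\wa{f\circ\phi}\le\osc(f)+2\rho$.

Since $\sum_xH(\{x\})<\infty$, the function $f$ has countably many discontinuities and is locally bounded, hence bounded. Apply Lemma~\ref{lem:cantor} in every interval with rational endpoints, and remove the resulting Cantor sets from $N$. This leaves $N$ exceptional and does not increase $\rho$. The union of these Cantor sets carries a non-atomic probability measure of full support. After composing $f$ with the inverse of its distribution function, we may assume that
\[
m(N)=0.
\]

Let $\nu$ be the finite Borel measure $\nu(A)=H(N\cap A)$. For an open set $U$ with components $J$, define
\[
e(U)=\sum_J\big(\omega(J)-\nu(J)\big)_+,
\qquad
\kappa(U)=\sum_{J\not\ni0}\omega(J)+\sum_{J\not\ni1}\omega(J).
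\]
If $U\supseteq N$, then
\begin{equation}\label{eq:kappa}
c(U)\le H(N)+e(U),
\qquad
\kappa(U)\le2c(U)-H(\{0,1\}).
\end{equation}
The second inequality holds because a point $x$ with $H(\{x\})>0$ lies in a component of oscillation at least $H(\{x\})$.

\begin{lemma}\label{lem:refine}
Let $J$ be a component of an open set containing $N$, and let $\eps>0$. There is an open $O$ with $N\cap J\subseteq O\subseteq J$ such that $m(O)<\eps$, $e(O)<\eps$ and $H(J\setminus O)<\infty$.
\end{lemma}

\begin{proof}
Choose $0<\delta<\eps/4$ with $H^\delta(N\cap J)>\nu(J)-\eps/4$. Choose an open $Z$ with $N\cap J\subseteq Z\subseteq J$ and $m(Z)<\delta/2$. Covering $N$ separately inside each component of $Z$, with summable errors, we obtain an open $O_1$ with $N\cap J\subseteq O_1\subseteq Z$ and $c(O_1)\le\nu(J)+\eps/4$.

The boundary of $J$ misses $N$, and hence so does the compact set $\overline J\setminus O_1$. By Lemma~\ref{lem:thin}, there is an open $O_2$ with $c(O_2)+m(O_2)<\delta/2$ and $H(J\setminus(O_1\cup O_2))<\infty$. Put $O=O_1\cup(O_2\cap J)$. Intersecting with an interval does not increase cost, so $c(O)\le\nu(J)+\eps/2$. Also $m(O)<\delta$.

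Every component $I$ of $O$ is shorter than $\delta$, so $H^\delta(N\cap I)\le\min\{\omega(I),\nu(I)\}$. Summing over $I$ gives
\[
\nu(J)-\eps/4<H^\delta(N\cap J)\le c(O)-e(O),
\]
whence $e(O)<\eps$.
\end{proof}

\begin{lemma}\label{lem:shrink}
For every $\eta\in(0,1)$ there are open sets $[0,1]=U_0\supseteq U_1\supseteq\cdots$, all containing $N$, such that $m(U_n)\to0$ and, for all $n\ge0$,
\[
(H+m)(U_n\setminus U_{n+1})\le\eta^2,
\qquad
\kappa(U_n)\le\osc(f)+2\rho+6\eta.
\]
\end{lemma}

\begin{proof}
Every $x$ has an open neighborhood $I_x$ with $\nu(I_x\setminus\{x\})<\eta$. Let $\delta$ be a Lebesgue number of this cover. Then every interval $J$ shorter than $\delta$ contains a point $p$ with $\nu(J\setminus\{p\})<\eta$.

We first build a coarse sequence, starting from $G_0=[0,1]$. To obtain $G_k$ from $G_{k-1}$, replace one component $J_k$ by a subset $O_k$ given by Lemma~\ref{lem:refine}, with
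\[
e(O_k)<2^{-k}\eta,
\qquad
m(O_k)<\min\{\delta,m(J_k)/2\}.
\]
If the empty set is reached, all later sets are taken to be empty. Select the components in rounds, each round treating finitely many components that make up at least half of the current Lebesgue measure. A round multiplies the measure by at most $3/4$, so $m(G_k)\to0$. For $k\ge1$, every component of $G_k$ is a component of some $O_j$. Thus $e(G_k)\le\eta$, and \eqref{eq:kappa} gives
\[
c(G_k)\le H(N)+\eta,
\qquad
\kappa(G_k)\le2\rho+2\eta.
\]

Next we interpolate. Let $p_1=0$. For $k\ge2$ we have $m(J_k)<\delta$, and we choose $p_k\in J_k$ with $\nu(J_k\setminus\{p_k\})<\eta$. The open sets
\[
G_{k,a}=G_k\cup\{x\in J_k:|x-p_k|<a\}
\]
decrease from $G_{k-1}$ to $G_k$ as $a$ decreases from $2$ to $0$. For $a>0$, the component of $G_{k,a}$ containing $p_k$ lies in $J_k$. Every other component is either a component of $G_{k-1}$ different from $J_k$, or a component of $O_k$ that avoids $p_k$. For $k\ge2$ it follows that
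\[
c(G_{k,a})\le c(G_{k-1})+\nu(J_k\setminus\{p_k\})+e(O_k)\le H(N)+3\eta,
\]
so $\kappa(G_{k,a})\le2\rho+6\eta$. For $k=1$, the component containing $p_1=0$ is counted at most once in $\kappa$, so $\kappa(G_{1,a})\le\osc(f)+\kappa(G_1)$.

Finally, $H+m$ is finite on $J_k\setminus O_k$, and it has no atoms there because this set misses $N$. We can therefore pass from $a=2$ to $a=0$ in finitely many steps, each removing $(H+m)$-measure at most $\eta^2$. Listing the resulting sets in order, for $k=1,2,\dots$, gives $(U_n)$.
\end{proof}

Take these sets, and define a Borel measure by
\[
\mu(A)=\sum_{n\ge1}2^{-n}(H+m)\big(A\cap(U_{n-1}\setminus U_n)\big).
\]
It has no atoms, and it has full support because $m(U_n)\to0$. For $n\ge0$ and Borel $A$,
\begin{equation}\label{eq:mu}
\mu(U_n)\le\eta^22^{-n},
\qquad
H(A\setminus U_n)\le2^n\mu(A).
\end{equation}
Let $\phi$ be the inverse of $x\mapsto\mu([0,x])/\mu([0,1])$. The normalizing factor cancels in the weak average, so
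\[
\wa{f\circ\phi}=\sup_{t>0}t\,\mu\{\Lambda^\mu>t\},
\qquad\text{where}\quad
\Lambda^\mu(x)=\sup_{y\ne x}\frac{|f(x)-f(y)|}{\mu([x\wedge y,x\vee y])}.
\]

If $t<1/\eta$, then $t\,\mu([0,1])\le\eta$. Otherwise choose $n\ge0$ with $2^n\le\eta t<2^{n+1}$, so that $t\,\mu(U_n)\le2\eta$. To handle the points outside $U_n$, place point masses at the ends of its components $J$:
\[
\sigma^+=\sum_{J\not\ni0}\omega(J)\,\delta_{\inf J},
\qquad
\sigma^-=\sum_{J\not\ni1}\omega(J)\,\delta_{\sup J}.
\]
Their total masses add up to $\kappa(U_n)$.

Suppose that $x\notin U_n$, $y>x$ and $|f(x)-f(y)|>t\,\mu([x,y])$. Every component that meets $[x,y]$ lies to the right of $x$ and has its infimum in $[x,y]$. By Lemma~\ref{lem:chain} and \eqref{eq:mu},
\[
t\,\mu([x,y])<\eta t\,\mu([x,y])+\sigma^+([x,y]).
\]
Applying \eqref{eq:riesz} in the coordinate $u=\mu([0,x])$, we see that the set of such $x$ has $\mu$-measure at most $\sigma^+([0,1])/((1-\eta)t)$. The case $y<x$ is symmetric, with $\sigma^-$. Altogether,
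\[
\wa{f\circ\phi}\le2\eta+\frac{\osc(f)+2\rho+6\eta}{1-\eta}.
\]
Letting $\eta\to0$ finishes the proof. \qed

\subsubsection{Proof that the coefficients are optimal}

The function $f(x)=x$ has $R(f)=0$, which settles both coefficients of $\osc(f)$. The indicator of $k$ points of $(0,1)$ has $\osc(f)=1$ and $R(f)=k$. In any parametrization, $m\{\Lambda_{f\circ\phi}>t\}=2k/t$ for large $t$. So the coefficient $2$ cannot be lowered.

For the remaining coefficient, take disjoint segments $[z_j,z_j+r]\subset(0,1)$, $1\le j\le k$, and put $z_{n+k}=z_n$. For $n\ge1$, let $r_n=4^{-n}r$ and $S_n=[z_n+r_n,z_n+2r_n]$. On $S_n$, let $f$ run through the values $0,1,-1,0$ with slope $\pm4/r_n$. Elsewhere let $f=0$. The oscillation at each $z_j$ is $2$, and $R(f)=2k$.

The distance from $S_n$ to the other segments is at least $r_n/2$, so $\Lambda_f\le4/r_n$ on $S_n$. Let $S$ be the union of the $S_n$ with $r_n<4/t$. If two points have difference quotient greater than $t$, then either both lie in $S$, or one lies in $S$ and the other is a zero of $f$ within distance $1/t$ of it. Hence
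\[
m\{\Lambda_f>t\}\le\frac{2k}t+\sum_{r_n<4/t}2r_n\le\frac{2k+11}t.
\]
Thus $\wa f\le R(f)+11$, with $R(f)$ arbitrarily large. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We saw above that $R(f)<\infty$ forces $f$ to be bounded, so the first assertion follows from Theorem~\ref{thm:quant}. If $V(f)<\infty$, then $\wa{f\circ\phi}\le2V(f)$ for every $\phi$, by \eqref{eq:EK}.

Suppose that $V(f)=\infty$. If $f$ is unbounded, then $\wa f=\infty$. Otherwise, take a point and a side of it on which every one-sided neighborhood has infinite variation. Since $f$ is bounded, there are disjoint segments $I_k$ tending to this point such that $f$ has variation greater than $k$ on $I_k$.

Choose $x_0<\dots<x_n$ in $I_k$ so that the increments $|f(x_i)-f(x_{i-1})|$ are nonzero and have sum greater than $k$. Choose $x_0=u_0<\dots<u_n=x_n$ with spacings proportional to these increments, and let $\phi$ map $[u_{i-1},u_i]$ affinely onto $[x_{i-1},x_i]$. Do this for every $k$, and let $\phi$ be the identity elsewhere. By \eqref{eq:chord}, $\Lambda_{f\circ\phi}\ge k/(u_n-u_0)$ on the $k$th segment $[u_0,u_n]$. So $\wa{f\circ\phi}\ge k$ for all $k$. \qed

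\subsection{Proof of Theorem~\ref{thm:sep}}

\subsubsection{Proof that the weak class is not contained in $\VBG$}

Let $K=\bigcap_{n\ge0}K_n$ be the ternary Cantor set, where $K_n$ consists of $2^n$ segments of length $3^{-n}$. Let $\pi$ be the Cantor measure. Obtain $f$ from the Cantor function by adding a symmetric tent of height $2^{-n}$ over the middle third of each segment of $K_n$, for every $n\ge0$. This function is continuous.

Let $f_n$ be obtained from $f$ by interpolating linearly across each segment of $K_n$. Then $f_n$ is $4(3/2)^n$-Lipschitz, and $f-f_n$ is supported on $K_n$ and bounded by $2\cdot2^{-n}$. So $\Lambda_f\le6(3/2)^n$ at all points at distance at least $3^{-n}$ from $K_n$. The remaining points have measure at most $3(2/3)^n$, and it follows that $\wa f\le27$.

Now suppose that $f$ is $\VB$ on a nonempty $E\subseteq K$. Let $a_n$ count the segments of $K_n$ that meet $\overline E$, so that $2^{-n}a_n\to\pi(\overline E)$. Exactly $a_{n+1}-a_n$ of them meet $\overline E$ in both outer thirds. Each such segment contains a component of $[0,1]\setminus\overline E$ that spans its middle third, and so has oscillation at least $2^{-n}$. Different segments give different components, since the segment is the smallest one in the construction that contains the component. By Lemma~\ref{lem:closure},
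\[
\sum_n2^{-n}(a_{n+1}-a_n)<\infty.
\]
The terms of this series tend to $\pi(\overline E)$, so $\pi(\overline E)=0$. Countably many such sets cannot cover $K$. \qed

\subsubsection{Proof that almost every level set is countable}

By Theorem~\ref{thm:main}, we may assume $\wa f<\infty$. By Section~\ref{sec:lower} and Lemma~\ref{lem:closure}, the sets $\{\Lambda_f=\infty\}$ and $\{\Lambda_f\le n\}$ have finite $H$-measure. It therefore suffices to show that $A\cap f^{-1}(y)$ is finite for almost every $y$ whenever $H(A)<\infty$.

We use Banach's indicatrix argument. Cover $A$ by open intervals of length at most $1/k$ and total oscillation at most $H(A)+1$. Let $n_k(y)$ count the intervals $I$ of this cover with $\inf_If\le y\le\sup_If$. Then $\int n_k\le H(A)+1$, so $\liminf_kn_k$ is finite almost everywhere by Fatou's lemma. This limit inferior bounds the number of points in $A\cap f^{-1}(y)$. \qed

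\subsubsection{Proof that no weaker modulus of continuity suffices}

Choose $1=h_0>h_1>\cdots$ with integer ratios $h_{k-1}/h_k$, such that $\theta(h)\ge(3^{k+1}+2)h$ whenever $k\ge1$ and $h\le h_k$. Start with $f_0(x)=x$. Given $f_{k-1}$, made of linear pieces of height $h_{k-1}$ and slope $\pm3^{k-1}$, cut each piece into parts of height $h_k$. Replace each part by a zigzag with the same endpoints, which traverses its range three times with slope $\pm3^k$. This defines $f_k$.

Later steps preserve the range over each piece, so the $f_k$ converge to a continuous $f$ with $|f-f_k|\le h_k$. If $k\ge1$ and $h_{k+1}<|x-y|\le h_k$, then
\[
|f(x)-f(y)|\le3^{k+1}|x-y|+2h_{k+1}\le\theta(|x-y|).
\]
If a piece of $f_{k-1}$ attains a given value, then two disjoint pieces of $f_k$ within it attain that value. Hence $f$ takes every value in $[0,1]$ uncountably often, and $R(f)=\infty$ by part~2. Multiplying $f$ by $\min\{1,\theta(h_1)\}$ takes care of the distances greater than $h_1$. \qed

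\subsection{Proof of Theorem~\ref{thm:sum}}

We approximate $f$ by successive Cantor staircases and hand the corrections alternately to the two summands. Alternating between scales is a familiar idea; compare the decomposition of a continuous function into two functions whose graphs have Hausdorff dimension one \cite{MW,Wingren}.

We construct closed sets $\{0,1\}=P_0\subseteq P_1\subseteq\cdots$ and continuous functions $h_1,h_2,\dots$. Write $r_n=f-h_1-\dots-h_n$, and call the components of $[0,1]\setminus P_n$ the \emph{gaps} of $P_n$.

Given $P_n$ and $r_n$, cut the closure of each gap $J$ into finitely many segments $S$ with
\[
m(S)\le2^{-n-1},
\qquad
\omega_{r_n}(S)\le\eps2^{-n}m(J).
\]
By Lemma~\ref{lem:cantor}, choose a Cantor set $C_S$, strictly between the endpoints of $S$, on which the original function $f$ is $\VB$. On $S$, let $h_{n+1}$ be continuous and monotone, equal to $r_n$ at both endpoints, and constant on each component of $S\setminus C_S$. On $P_n$, put $h_{n+1}=r_n$. Obtain the closed set $P_{n+1}$ by adding to $P_n$ all the sets $C_S$ and the endpoints of all the segments $S$.

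The function $r_{n+1}$ vanishes on $P_n$. On the closure of each gap $J$ of $P_n$, it is continuous and bounded in absolute value by $\eps2^{-n}m(J)$. Hence $r_{n+1}$ and $h_{n+1}$ are continuous on $[0,1]$, and the construction can proceed.

The gaps of $P_n$ have length at most $2^{-n}$, and $h_1,\dots,h_n$ are constant on each of them. Since $h_k=r_{k-1}-r_k$, the tail $\tau_n=\sum_{k\ge n+2}|h_k|$ satisfies
\begin{equation}\label{eq:tail}
\tau_n=0\ \text{ on }P_n,
\qquad
\tau_n\le3\eps2^{-n}m(J)\ \text{ on each gap $J$ of }P_n.
\end{equation}
Thus $f_1=\sum_{k\text{ odd}}h_k$ and $f_2=\sum_{k\text{ even}}h_k$ are continuous, $f=f_1+f_2$, and $|f_2|\le3\eps$. We claim that $R(f_1)=R(f_2)=0$.

Consider a set $C_S$ used in defining $h_{n+1}$, and let $f_i$ be the sum that contains $h_{n+1}$. If $a<b$ lie in $C_S$, then every gap of $P_{n+1}$ that meets $[a,b]$ is contained in it. On $[a,b]$, the terms of $f_i$ before $h_{n+1}$ are constant, and the sum of the later ones is bounded by $\tau_{n+1}$. So \eqref{eq:tail} gives
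\[
\omega_{f_i}([a,b])\le|h_{n+1}(b)-h_{n+1}(a)|+6\eps(b-a).
\]
As $h_{n+1}$ is monotone on $S$, the function $f_i$ is $\VB$ on $C_S$. So is $f-f_i$, by the choice of $C_S$. Therefore $N=[0,1]\setminus\bigcup_nP_n$ is exceptional for both $f_1$ and $f_2$.

If $n\equiv i\pmod2$, then $h_{n+1}$ does not occur in $f_i$. By \eqref{eq:tail}, $\omega_{f_i}(J)\le6\eps2^{-n}m(J)$ for every gap $J$ of $P_n$. These gaps cover $N$, and letting $n\to\infty$ through this parity class gives $H_{f_i}(N)=0$. This proves the claim.

Theorem~\ref{thm:quant} now provides changes of variable $\phi_i$ such that $g_i=f_i\circ\phi_i$ satisfies $\wa{g_i}\le\osc(f_i)+\eps$. Hence $\wa{g_1}\le\osc(f)+7\eps$ and $\wa{g_2}\le7\eps$. Take $\psi_i=\phi_i^{-1}$ and replace $\eps$ by $\eps/7$. \qed

\subsection{Proof of Theorem~\ref{thm:fat}}

\subsubsection{Proof for $\gamma<L/2$}

As in \cite{EK}, we shatter a geometric sequence, but we tune its ratio and interpolate on a logarithmic scale. Let $q=1-2\gamma/L$. Given signs $y_0,y_1,\dots$, put $f(q^i)=\gamma y_i$, interpolate linearly in $\log x$, and set $f(0)=0$. For $x$ and $sx$ in $(0,1]$,
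\[
|f(x)-f(sx)|\le2\gamma\min\Big\{1,\frac{|\log s|}{\log(1/q)}\Big\}\le2\gamma\,\frac{|1-s|}{1-q}=L|1-s|.
\]
The second inequality is clear for $s\le q$. It follows from the convexity of $-\log$ for $q\le s\le1$, and from $\log s\le s-1$ and $\log(1/q)\ge1-q$ for $s\ge1$. Also $|f(x)-f(0)|\le L$. Hence $\Lambda_f(x)\le L/x$ and $\wa f\le L$. So every finite subset of $\{q^i:i\ge0\}$ is $\gamma$-shattered. \qed

\subsubsection{Proof for $\gamma\ge L/2$}

Constant functions shatter any single point, and affine functions in $\Fw$ shatter $\{0,1\}$ when $\gamma=L/2$.

Suppose that $x_1<\dots<x_n$ are $\gamma$-shattered, with $n\ge2$. Given $\eps>0$, choose $r$ so that every sign pattern is realized with margin at least $\gamma-\eps$. Since $\osc(f)\le L$ on $\Fw$, the patterns with $y_i=-y_j$ give
\[
|r_i-r_j|\le L-2\gamma+2\eps\qquad(i\ne j).
\]
If $\gamma>L/2$, this is impossible for small $\eps$. If $\gamma=L/2$ and $n\ge3$, then a function $f\in\Fw$ realizing the alternating pattern has $|f(x_{i+1})-f(x_i)|\ge L-4\eps$ for $i=1,2$. By \eqref{eq:chord},
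\[
L\ge\wa f\ge(L-4\eps)\,\frac{x_3-x_1}{\max\{x_2-x_1,\ x_3-x_2\}}.
\]
The fraction exceeds $1$ and does not depend on $\eps$, so this too is impossible for small $\eps$. \qed

\end{document}
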